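# Minimax Regret for Multi-armed Bandit with Non-equivalent Multiple Plays and Partially Ordered Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent repeatedly assigns $m$ of $N$ arms to $m$ slots, and the mean reward of an arm depends on its slot in an unknown way. We determine what the agent gains from the sole fact that some arms are better than others in every slot. If this unknown partial order has width at most $w\le m$, the minimax regret over $T$ steps is
$$\min\Big\{mT,\ \sqrt{wmNT}+\min\big\{m\,w^{1/3}T^{2/3},\ m^{3/2}T^{1/2}\big\}\Big\}$$
up to a factor $O(\log^2(NT))$, for all values of the parameters. The rate is attained by an index strategy with random penalties that solves one assignment problem per step. For $N\ge m^4$, a second strategy attains it up to logarithmic factors without knowing $w$.

## 1 Introduction

In the multi-armed bandit problem with multiple plays [1], an agent selects $m$ of $N$ arms at each step and observes their rewards. Vorobev and Gusev [21] studied the version with non-equivalent plays, where the reward of an arm also depends on the slot it occupies. They obtained explicit asymptotic lower bounds in two opposite situations. In the first, a known model links the rewards of an arm in different slots. In the second, these rewards are unrelated. They expected the regret to grow as the links weaken, and suggested using the second model when the links are hard to infer.

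That fallback is expensive. The worst-case regret is of order $\sqrt{mNT}$ for equivalent plays [2, 17] and of order $m\sqrt{NT}$ for unrelated slots [2, 4, 12]. Later work has exploited particular links: a product of an arm effect and a slot effect [14, 16, 18], low rank [20], or click models in which sorting the arms is optimal [17]. Recent work on multinomial logit choice again treats a multiplicative and an unrestricted model [6].

In this paper we assume no formula at all. We use only that some arms *dominate* others, meaning that they are at least as good in every slot. The *width* $w$ is the largest number of arms of which none dominates another. If every slot responds to a hidden quality of the arms through its own unknown nondecreasing curve, then $w=1$. Such matrices are familiar in statistical seriation [9]. Even in this case the optimal list need not be sorted, and the matrix of means may have full rank. To our knowledge, no guarantee better than the unstructured $m\sqrt{NT}$ was available for this class.

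We find the minimax regret for all $N,m,w,T$, up to logarithmic factors. The lower bound is in Section 3 and the matching algorithm is in Section 4. For $N\ge m^2$ the rate is $\min\{mT,\sqrt{wmNT}\}$. Thus arbitrary unknown monotone responses are no harder than equivalent plays, and the width measures the whole passage to unrelated slots. With fewer arms, a $T^{2/3}$ regime appears. In Section 5 we show that the width need not be known when the arms are numerous.

Our algorithm is combinatorial UCB [5, 15] with a random toll subtracted from each index. The tolls act as a graded form of the subsampling used for bandits with many optimal arms [7, 11, 22]. We analyze them through the dual prices of the assignment problem, in the spirit of the use of duality for linear programs with random costs [8]. Adaptation to the number of optimal arms is impossible [7, 11, 22], so the result of Section 5 has no counterpart in that setting.

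## 2 Problem Formalization

There are slots $S=\{1,\dots,m\}$ and arms $1,\dots,N$, where $N\ge\max\{m,2\}$. A *list* $\pi$ puts distinct arms $\pi(1),\dots,\pi(m)$ into the slots. At step $t$ the agent chooses a list $\pi_t$, possibly at random, and observes a reward in $[0,1]$ for each slot $k$. Given the past and $\pi_t$, this reward has mean $\mu(k,\pi_t(k))$, where the matrix $\mu$ is unknown. Rewards in different slots may be dependent. The horizon $T$ is known.

Write $\mu(\pi)=\sum_k\mu(k,\pi(k))$, and likewise for other matrices. Put $\mu^*=\max_\pi\mu(\pi)$. The regret of step $t$ is $\mu^*-\mu(\pi_t)$, and
$$\mathbf{Reg}_T=\mathbb E\sum_{t=1}^T\big(\mu^*-\mu(\pi_t)\big).$$

Arm $i$ *dominates* arm $j$ if $\mu(k,i)\ge\mu(k,j)$ for all $k\in S$. By Dilworth's theorem, the width is at most $w$ exactly when the arms can be split into $w$ chains of this relation. The agent knows neither the chains nor the order within them.

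For $1\le w\le m$ we define
$$\Gamma=\min\{m\,w^{1/3}T^{2/3},\ m^{3/2}T^{1/2}\},\qquad \Psi=\min\{mT,\ \sqrt{wmNT}+\Gamma\}.$$
We also put $L=3\ln(2NT)$. Note that $L\ge\max\{4,\ 1+\log_2 m,\ 1+\log_2T\}$. All constants hidden in $O(\cdot)$ are absolute.

## 3 Lower Bounds for Regret

**Theorem 1.** *For every $1\le w\le m$, every $T$ and every strategy, there is an instance of width at most $w$ with independent Bernoulli rewards on which $\mathbf{Reg}_T\ge10^{-4}\,\Psi$.*

The term $\sqrt{wmNT}$ is the cost of finding the right arms, and $\Gamma$ is the cost of arranging them. If $wN\ge m^2$, the first term is at least the second. Otherwise the rate passes through four regimes.

| Horizon | Order of $\Psi$ |
|---|---|
| $T\le wN/m$ | $mT$ |
| $wN/m\le T\le w(N/m)^3$ | $\sqrt{wmNT}$ |
| $w(N/m)^3\le T\le m^3/w^2$ | $m\,w^{1/3}T^{2/3}$ |
| $T\ge m^3/w^2$ | $m^{3/2}\sqrt T$ |

**Proof of Theorem 1.** We use the averaging argument of [3] in the following form. For a set $E$ of slot–arm pairs, let $N_T(E)$ be the total number of plays of its pairs.

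**Lemma 1.** *Let $E_1,\dots,E_q$ be disjoint sets of pairs. Suppose that every list contains at most one pair from each set and at most $s\le q/2$ pairs from their union. Let $\mu^0$ be an instance with independent Bernoulli rewards whose means on this union lie in $[1/4,1/2]$. Obtain $\mu^a$ by adding $\gamma\le\frac1{20}\min\{1,\sqrt{q/(sT)}\}$ to the means on $E_a$. Then every strategy satisfies*
$$\frac1q\sum_{a=1}^q\mathbb E_aN_T(E_a)\le0.6\,T.$$

*Proof.* The divergence between Bernoulli distributions with means $p$ and $p+\gamma\in[1/4,3/4]$ is at most $16\gamma^2/3$. By the chain rule, the laws of the history under $\mu^0$ and $\mu^a$ have divergence at most $\frac{16}3\gamma^2\,\mathbb E_0N_T(E_a)$. Since $N_T(E_a)\le T$, Pinsker's inequality gives
$$\mathbb E_aN_T(E_a)\le\mathbb E_0N_T(E_a)+2\gamma T\sqrt{\mathbb E_0N_T(E_a)}.$$
Average over $a$ and use $\sum_aN_T(E_a)\le sT$. By concavity, the result is at most $sT/q+2\gamma T\sqrt{sT/q}\le0.6\,T$. ∎

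Below, an addition of $\gamma$ to a mean is called a *bonus*. We draw the instance at random and bound the average regret from below.

**Step 1: finding the arms.** Suppose that $N\ge3m-1$. Put $s=\lfloor m/w\rfloor$ and $\gamma=\frac1{20}\min\{1,\sqrt{N/(2sT)}\}$. Take $w$ disjoint groups of $s$ slots, and call these $m'=ws\ge m/2$ slots active.

Let $\sigma$ be a uniformly random injection from the active slots to the arms. All means equal $1/4$, except that arm $\sigma(k)$ has a bonus in every slot of the group of $k$. The width is at most $w$, and the optimal list collects $m'$ bonuses.

Fix an active slot $k$ and condition on the other values of $\sigma$. Then $\sigma(k)$ is uniform on $q=N-m'+1\ge\max\{2s,N/2\}$ arms. Apply Lemma 1, with $E_a$ consisting of the $a$-th of these arms paired with each slot in the group of $k$. It shows that arm $\sigma(k)$ collects at most $0.6\,T$ bonuses in expectation. Hence the average regret is at least
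$$0.4\,m'\gamma T\ \ge\ \tfrac1{150}\min\{mT,\sqrt{wmNT}\}.\tag{1}$$

**Step 2: arranging the arms.** Suppose that $m\ge2$. Adding a constant to all the means of an arm can create dominance without affecting the best arrangement. We use such constants to hide an assignment problem inside $w$ chains. The limited range of the constants leads to the same balance as in Lipschitz bandits [13].

Put
$$z=(w^2T)^{1/3},\qquad q=\min\{m,\lfloor z\rfloor+1\},\qquad \gamma=\tfrac1{20}\min\{1,\sqrt{q/T},\,w/q\}.$$
Then $q\ge2$ and $\min\{m,z\}\le q\le2z$, so
$$\gamma\ge\tfrac1{40}\min\{1,\ (w/T)^{1/3},\ \sqrt{m/T}\}.$$

Form blocks $0,\dots,q-1$ of $\lfloor m/q\rfloor$ arms each. Call these $m'=q\lfloor m/q\rfloor\ge m/2$ arms active, and choose $m'$ active slots. In every slot, an arm of block $a$ has base mean $1/4+\gamma\lfloor a/w\rfloor\le0.3$, and an inactive arm has mean $1/4$. Each active slot $k$ independently draws a uniform active arm $\sigma(k)$. The whole block of $\sigma(k)$ receives a bonus in slot $k$.

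Block $a+w$ dominates block $a$ whatever the bonuses are, and every arm dominates the inactive arms. So the width is at most $w$.

Put each drawn arm into one of the slots that drew it, and complete this to a list containing all active arms. This list has the largest possible sum of base means. Its number of bonuses is at least the number of distinct drawn arms, which has expectation at least $(1-1/e)m'>0.63\,m'$.

Now fix an active slot $k$ and condition on the other draws. Apply Lemma 1 with $s=1$ to the $q$ blocks paired with slot $k$. The strategy collects at most $0.6\,T$ bonuses in this slot in expectation. Hence the average regret is at least
$$0.03\,m'\gamma T\ \ge\ \tfrac1{3000}\min\{mT,\Gamma\}.\tag{2}$$

**Step 3: combining the bounds.** Let $\Psi_1$ and $\Psi_2$ be the minima in (1) and (2), so that $\Psi\le\Psi_1+\Psi_2$. If both steps apply, the theorem follows. If $m=1$, then Step 1 applies and $\Psi_2\le\Psi_1$. If $N<3m-1$, then $m\ge2$, so Step 2 applies, and
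$$\Psi_1\le\sqrt3\,\min\{mT,\ m\sqrt{wT}\}\le\sqrt3\,\Psi_2.$$
This proves the theorem in all cases. ∎

## 4 Minimax Optimal Algorithm

The upper bound needs much less than bounded width. Fix an optimal list. Let $j_k$ be its arm in slot $k$, and put $y_k=\mu(k,j_k)$. For $x\ge0$, we say that slot $l$ *$x$-covers* slot $k$ if
$$\mu(k,j_l)\ge y_k-x.$$
Every slot $0$-covers itself.

**Assumption 1.** *Substitution condition: among any $w+1$ slots, there is one that $\xi$-covers another.*

An instance of width at most $w$ satisfies this with $\xi=0$, and every instance satisfies it with $w=m$, $\xi=0$. The arms outside the optimal list are unrestricted.

The tolerance $\xi$ allows approximate dominance. For example, let $\mu(k,j)=f_k(\theta_j)$ with unknown $\theta_j\in[0,1]^d$. Suppose that each unknown $f_k$ is nondecreasing in the first coordinate and 1-Lipschitz, for the maximum norm, in the others. By the pigeonhole principle, the assumption holds for every $\xi>0$ with $w=\min\{m,\lceil1/\xi\rceil^{d-1}\}$.

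A *run* is a sequence of at most $T$ steps that keeps its own statistics. For a pair observed $z$ times so far in the run, let $\hat\mu$ be its empirical mean, with $\hat\mu=0$ if $z=0$. Let $r=\sqrt{L/(z+1)}$ be its *radius*. The run is *clean* if $|\hat\mu-\mu|\le r$ for all pairs at all times. The Azuma–Hoeffding inequality for the first $z$ observations of a pair, with a union bound, gives
$$P(\text{the run is not clean})\le2mNTe^{-L}.\tag{3}$$
We write $N_t(j)$ for the number of plays of arm $j$ in the first $t$ steps of the run.

> **Algorithm 1: UCB with random tolls.**
> **Data:** a number of steps $n$, scales $\varepsilon,\eta>0$, and a set $H$ of at most $m$ arms.
>
> 1. Independently for each arm $j$, let $(U(1,j),\dots,U(m,j))$ be a uniformly random permutation of $(1/m,2/m,\dots,1)$.
> 2. For $t=1,\dots,n$:
>    - Put $s_t(j)=\min\{\varepsilon,\ \eta n/(N_{t-1}(j)+1)\}$ for $j\notin H$, and $s_t(j)=\eta$ for $j\in H$.
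>    - Let $I_t(k,j)$ be $\hat\mu(k,j)+r(k,j)-s_t(j)U(k,j)$, clipped to $[0,1]$.
>    - Play a list $\pi_t$ that maximizes $I_t(\pi)$.

The set $H$ is needed only in Section 5.

**Theorem 2.** *Under Assumption 1, Algorithm 1 with $n=T$, $H=\varnothing$, $\varepsilon=\sqrt{mN/(wT)}$ and $\eta=m^2/\Gamma$ satisfies*
$$\mathbf{Reg}_T\le10L^2\,\Psi+\xi mT.$$
*Hence the minimax regret over instances of width at most $w$ lies between $10^{-4}\Psi$ and $10L^2\Psi$.*

The algorithm never estimates the order of the arms. It examines each arm closely in a few random slots and only roughly in the others, so it may overlook any particular good pair. However, many overlooked optimal arms would produce quadratically many good pairs, and one of those would have a small toll. The tolls of an arm decrease as it is played, which lets the frequently used arms be arranged accurately.

The position-based model with unknown position effects is a special case with $w=1$. For it, the gap-free bounds of [17] and [4] are $O(\sqrt{m^3NT\log T})$ and $O(m\sqrt{NT})$. Theorem 2 gives $O(L^2\sqrt{mNT})$ for $N\ge m^2$, without using the product form or the order of the slots.

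**Proof of Theorem 2.** Call slot $k$ *served* at step $t$ if its optimal arm $j_k$ belongs to $H$ or appears anywhere in $\pi_t$. Otherwise call it *unserved*. The proof has four steps. Steps A, B and C hold for arbitrary input data and do not use Assumption 1.

- *Step A.* In a clean run,
$$\sum_{t=1}^n\big(I_t(\pi_t)-\mu(\pi_t)\big)\le4mL^2\Big(\frac N\varepsilon+\frac{m+|H|}\eta\Big).$$

- *Step B.* In a clean run, there are prices $v_t(j)\in[0,1]$, equal to zero for arms outside $\pi_t$, and *deficits* $d_t(k)\le1$ such that $\mu^*-I_t(\pi_t)\le\sum_kd_t(k)$. Whenever $l$ $x$-covers $k$,
$$d_t(k)\le x+v_t(j_l)-v_t(j_k)+s_t(j_l)\,U(k,j_l).\tag{4}$$
The deficits of served slots, summed over the run, are at most $Lm\eta n$.

- *Step C.* Let $\kappa\ge1$. Before the tolls are drawn, fix a family of nonempty sets $B\subseteq S$, each with a set $E(B)\subseteq B\times B$ of size at least $|B|^2/\kappa$. With probability at least $1-2me^{-L}$, every $B$ in the family has a pair $(k,l)\in E(B)$ with $U(k,j_l)\le2\kappa L/|B|$.

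- *Step D.* In the setting of the theorem, outside an event of probability $2me^{-L}$, a clean run satisfies
$$\sum_t\sum_{k\text{ unserved}}(d_t(k)-\xi)\le4L^2w\varepsilon T,\qquad \sum_t\sum_{k\text{ served}}(d_t(k)-\xi)\le6L^2T\sqrt{w\eta m}.$$

We first deduce the theorem. By the choice of the scales, Step A contributes $4L^2(\sqrt{wmNT}+\Gamma)$. The terms $\xi$ contribute at most $\xi mT$ in all. Apart from these terms, the unserved slots contribute at most $4L^2\sqrt{wmNT}$.

For the served slots there are two cases. If $\Gamma=m^{3/2}T^{1/2}$, then $m\eta T=\Gamma$ and we use Step B. Otherwise $T\sqrt{w\eta m}=\Gamma$ and we use Step D. In both cases the total regret is at most
$$8L^2\sqrt{wmNT}+10L^2\Gamma+\xi mT.$$
The exceptional events add at most $mT(2mNT+2m)e^{-L}\le1$ to the expectation. Since also $\mathbf{Reg}_T\le mT$, the theorem follows. ∎

**Proof of Step A.** Define $\underline s_j$ by
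$$\frac1{\underline s_j}=\frac1\varepsilon+\frac{N_n(j)}{\eta n}+\frac{\mathbf 1\{j\in H\}}\eta.$$
Whenever arm $j$ is played, $s_t(j)\ge\underline s_j$. Put $c=\underline s_jU(k,j)$. At the $z$-th play of the pair $(k,j)$, its index exceeds its mean by at most $(2\sqrt{L/z}-c)_+$. Moreover,
$$\sum_{z\ge1}\big(2\sqrt{L/z}-c\big)_+\le\max_{Z\ge0}\big(4\sqrt{LZ}-cZ\big)=\frac{4L}c.$$
Now sum over the pairs, using $\sum_k1/U(k,j)=m\sum_{i\le m}1/i\le mL$ and $\sum_jN_n(j)=mn$. ∎

**Proof of Step B.** The indices are nonnegative, and every matching of slots to arms extends to a list. So $\pi_t$ is a maximum weight matching. By linear programming duality, there are $u_t(k),v_t(j)\ge0$ with
$$u_t(k)+v_t(j)\ge I_t(k,j)\ \text{ for all }k,j,\qquad \sum_ku_t(k)+\sum_jv_t(j)=I_t(\pi_t).$$
These relations force equality on the played pairs and $v_t(j)=0$ for arms outside the list. In particular, $v_t(j)\le1$.

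Put $d_t(k)=y_k-u_t(k)-v_t(j_k)\le1$. The arms $j_k$ are distinct, so $\sum_kd_t(k)\ge\mu^*-I_t(\pi_t)$.

In a clean run, $I_t(k,j)\ge\mu(k,j)-s_t(j)U(k,j)$. If $l$ $x$-covers $k$, then
$$y_k\le x+\mu(k,j_l)\le x+u_t(k)+v_t(j_l)+s_t(j_l)U(k,j_l),$$
which is (4).

Taking $l=k$ and $x=0$ gives $d_t(k)\le s_t(j_k)$. Over the steps at which $k$ is served, these bounds sum to $\eta n$ if $j_k\in H$. Otherwise they sum to at most $\eta n\sum_{z\le n}1/z\le L\eta n$. ∎

**Proof of Step C.** Fix $B$, and put $b=|B|$ and $p=\kappa L/b$. If $p>1$, any pair will do. Otherwise let $i=\lceil pm\rceil\le m$. Since $p\ge1/m$, we have $i/m\le2p$.

Suppose that $E(B)$ has $e_l$ pairs with second coordinate $l$. The probability that all the corresponding values $U(k,j_l)$ exceed $i/m$ is
$$\binom{m-i}{e_l}\Big/\binom m{e_l}\le(1-i/m)^{e_l}\le\exp(-pe_l).$$
The permutations of different arms are independent, so $B$ fails with probability at most $\exp(-pb^2/\kappa)=e^{-Lb}$. Finally, $\sum_{b\ge1}m^be^{-Lb}\le2me^{-L}$. ∎

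**Proof of Step D.** For a set $B$ of $b$ slots, let $E(B)$ consist of the pairs $(k,l)\in B\times B$ such that $l$ $\xi$-covers $k$. By Turán's theorem, a graph on $b$ vertices with no independent set of size $w+1$ has at least $b(b-w)/(2w)$ edges. Adding the $b$ diagonal pairs gives $|E(B)|\ge b^2/(2w)$. We work on the event of Step C with $\kappa=2w$. On it, every nonempty $B\subseteq S$ contains slots $k,l$ such that
$$l\ \ \xi\text{-covers}\ \ k\qquad\text{and}\qquad U(k,j_l)\le4wL/|B|.\tag{5}$$
This holds for all sets at once, so we may choose $B$ depending on the history.

*Unserved slots.* Fix $t$, and let $B$ consist of the $b$ unserved slots with the largest deficits. Their optimal arms have price zero. By (4) and (5), one of these slots has deficit at most $\xi+4wL\varepsilon/b$. Hence the $b$-th largest deficit obeys the same bound. Summing over $b\le m$ and $t\le T$ proves the first inequality.

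*Served slots.* For an integer $h\ge0$, let $S_{t,h}$ be the set of slots served at step $t$ with $2^h\le N_{t-1}(j_k)+1<2^{h+1}$. At most $L$ values of $h$ occur. For $k\in S_{t,h}$ we have $s_t(j_k)\le\eta T2^{-h}$. Each slot belongs to $S_{t,h}$ for at most $2^h$ values of $t$, so
$$\sum_t|S_{t,h}|\le m2^h.\tag{6}$$

We claim that the $b$-th largest deficit in $S_{t,h}$ is at most $\xi+3\rho$, where $\rho^2=4wL\eta T2^{-h}/b$. This is clear if $\rho>1$. Otherwise split $[0,1]$ into $q=\lceil1/\rho\rceil\le2/\rho$ equal intervals. Among the $b$ slots with the largest deficits, at least $b/q$ have their prices $v_t(j_k)$ in the same interval. Apply (4) and (5) to this subset. One of its slots has deficit at most $\xi+1/q+\rho^2q\le\xi+3\rho$, which proves the claim.

Sum the claim over $b$, and then use the Cauchy–Schwarz inequality and (6):
$$\sum_t\sum_{k\in S_{t,h}}(d_t(k)-\xi)\le12\sum_t\sqrt{wL\eta T2^{-h}|S_{t,h}|}\le12\,T\sqrt{wL\eta m}.$$
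Summing over $h$ and using $12L^{3/2}\le6L^2$ proves the second inequality. ∎

## 5 Algorithm for Unknown Width

**Theorem 3.** *There is a strategy that is given only $N,m,T$, runs in time polynomial in $N$ and $T$, and on every instance satisfies*
$$\mathbf{Reg}_T=O\Big(L^4\big(\sqrt{wmNT}+m^{5/2}\sqrt T\big)\Big),$$
*where $w$ is the smaller of $m$ and the width of the instance. For $N\ge m^4$, it is therefore minimax optimal up to a factor $O(L^4)$ for all widths simultaneously.*

The strategy keeps a guess $g$ of the width. It raises the guess only when the data prove it too small. To look for such a proof, it tests a random sample of arms against a set $H$ of $m$ arms that have performed well so far.

Time is divided into epochs indexed by $n=1,2,4,\dots$. For an epoch $n$ and a guess $g$, put $\varepsilon=\sqrt{mN/(gn)}$. A *test size* is a power of two $b$ such that $2^{12}g<b\le m$ and $g\varepsilon/b\le1$. For such $b$, put
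$$x=\frac{g\varepsilon}b,\qquad p=\frac{16g}b,\qquad G=\Big\lceil\frac{16m}b\Big\rceil+1,\qquad \tau=\Big\lceil\frac{64L}{x^2}\Big\rceil,\qquad D=\lceil9pN\rceil\,\tau.$$

> **A trial of size $b$.**
>
> 1. Include each arm outside $H$ in a sample $J$ independently with probability $p$. If $|J|>8pN$, stop without rejecting.
> 2. Assign the slots independently and uniformly to $G$ groups.
> 3. For each group $R$, make a new run of $D$ steps. At each step, play the list of allowed pairs with the largest total index. The allowed pairs are:
>    - every $(k,j)$ with $j\in H$, with index $\hat\mu+r$;
>    - every $(k,j)$ with $k\in R$ and $j\in J$ that has fewer than $\tau$ observations in this run, with index $\hat\mu+r+x$.
> 4. Say that $j$ *beats* $i$ if, for some slot $k$, a lower bound $\hat\mu-r$ obtained for $(k,j)$ during the trial exceeds an upper bound $\hat\mu+r$ obtained for $(k,i)$. Form a graph on $J$ by joining two arms if each beats the other. Apply a test that rejects if this graph has a clique of size $g+1$ and does not reject if it is $g$-colorable.

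The last test can be done in polynomial time. The Lovász number of the complement of a graph lies between the clique number and the chromatic number of the graph, and it can be computed to within $1/4$ in polynomial time [10]. We reject if the computed value exceeds $g+1/2$.

> **Algorithm 2: unknown width.** Start with any set $H$ of $m$ arms. For $n=1,2,4,\dots$, until $T$ steps have been made:
>
> 1. Put $g=\lceil m^4/N\rceil$.
> 2. Make $\lceil2L\rceil$ independent trials of each test size. If any of them rejects, double $g$ and repeat this line.
> 3. Run Algorithm 1 with data $n$, $\varepsilon=\sqrt{mN/(gn)}$, $\eta=\sqrt{m/n}$ and $H$.
> 4. Replace $H$ by the set of arms played at a uniformly random step of that run.

**Proof of Theorem 3.** Fix the current set $H$. For $X\subseteq S$, let $V(X)$ be the largest mean reward obtainable by filling exactly the slots of $X$ with distinct arms of $H$. Put
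$$\Delta(H)=\mu^*-V(S),\qquad K=\{k\in S:\ j_k\notin H\}.$$

Call the guess $g$ *adequate* if the following holds for every power of two $b$: each $B\subseteq K$ of size $b$ contains at least $b^2/(2^{12}g)$ pairs $(k,l)$ such that $l$ $(g\varepsilon/b)$-covers $k$. Only test sizes can violate this condition. Indeed, the diagonal pairs suffice when $b\le2^{12}g$, and all pairs qualify when $g\varepsilon/b>1$.

We prove four statements.

- *Step A′.* As long as all runs are clean, $g\le\bar g:=\max\{\lceil m^4/N\rceil,2w\}$.
- *Step B′.* A trial takes $O(Ln)$ steps. If its runs are clean, its regret is at most $\Delta(H)$ per step plus $O(L\sqrt{gmNn})$.
- *Step C′.* If $g$ is not adequate, the probability that all its trials are completed with clean runs and none rejects is at most $e^{-L}$.
- *Step D′.* If $g$ is adequate, then outside an event of probability $2me^{-L}$, a clean run in line 3 has regret $O(L^2\sqrt{gmNn})$.

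These imply the theorem as follows. Every epoch that starts has $n\le T$, and at most $T$ runs start. If the horizon interrupts a run of Algorithm 1, we complete that run for the analysis. Call it a *failure* if a run is not clean or an exceptional event of Step C′ or D′ occurs. By (3), a failure has probability $O(mNT^2e^{-L})$, so failures contribute $O(1)$ to $\mathbf{Reg}_T$.

Let $H_n$ be the set used in epoch $n$, and let $\mathcal E_n$ be the event that this epoch starts with no earlier failure. The quantity $\Delta(H_n)$ is at most the regret of the step chosen in line 4 of the previous epoch. Steps A′ and D′ therefore give
$$\mathbb E\big[\Delta(H_n)\mathbf 1\{\mathcal E_n\}\big]=O\big(L^2\sqrt{\bar gmN/n}\big).$$
For $n=1$ this holds because $\Delta(H_1)\le m$.

An epoch contains $O(L^3)$ trials, which together take at most $\min\{T,O(L^4n)\}$ steps. Summing over powers of two, we have
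$$\sum_n\frac{\min\{T,L^4n\}}{\sqrt n}=O(L^2\sqrt T).$$
So the terms $\Delta(H_n)$ contribute $O(L^4\sqrt{\bar gmNT})$. The remaining terms of Steps B′ and D′ contribute $O(L^4\sqrt{\bar gmNn})$ in epoch $n$, and their sum has the same order. Finally, $\bar gN\le2wN+m^4$. ∎

**Proof of Step A′.** It suffices to show that a guess $g\ge w$ is not rejected. If $w=m$, there are no test sizes. Otherwise the arms split into $w$ chains. When the runs are clean, joined arms are incomparable, so the chains give a proper coloring with at most $g$ colors. ∎

**Proof of Step B′.** Since $gN\ge m^4$ and $b\le m$, we have
$$pN\ge16m^3.\tag{7}$$
Also $G\le18m/b$ and $\tau\le65L/x^2$. Hence the number of steps is at most
$$GD=O\Big(\frac mb\cdot\frac{gN}b\cdot\frac{Lb^2}{g^2\varepsilon^2}\Big)=O(Ln).$$

The best list made of arms of $H$ is always allowed, and its index is at least $V(S)$. So the regret of a step is at most $\Delta(H)$, plus twice the sum of the played radii, plus $x$ for each played arm of $J$.

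At most $8pNm$ pairs with an arm of $J$ are ever allowed, each in one run only. Each contributes at most $4\sqrt{L\tau}+x\tau=O(L/x)$. Their total is $O(LmN/\varepsilon)=O(L\sqrt{gmNn})$.

There are $m^2$ pairs with an arm of $H$. Any $i$ plays of one pair in a run have radii summing to at most $2\sqrt{Li}$. By the Cauchy–Schwarz inequality, over any $z$ steps of a run,
$$\text{the radii of the played pairs with arms in }H\text{ sum to at most }2\sqrt{Lm^3z}.\tag{8}$$
These pairs thus contribute at most $4\sqrt{Lm^3D}\le xD$ per run, because $L\le x^2\tau/64$ and $m^3\tau\le D$. Their total is at most $xGD=O(Lng\varepsilon)=O(L\sqrt{gmNn})$. The same bounds apply to an interrupted trial. ∎

**Proof of Step C′.** A trial examines a pair closely only if that pair is worth playing. We must show that enough optimal pairs are worth playing, even while other slots are being used for tests. For $k\notin R\subseteq S$, define the cost of vacating slot $k$ after the slots of $R$ by
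$$c(k\mid R)=V(S\setminus R)-V\big(S\setminus(R\cup\{k\})\big).$$
Part (i) of the next lemma is due to Shapley [19]. It also underlies the combinatorial lemma of [21].

**Lemma 2.** *(i) If $R'\subseteq R$ and $k\notin R$, then $c(k\mid R')\le c(k\mid R)$.*

*(ii) For every $R$, at most $|R|$ slots $k\in K\setminus R$ satisfy $c(k\mid R)>y_k$.*

*Proof.* Take matchings that attain $V(X)$ and $V(Y)$. In their symmetric difference, each $k\in X\setminus Y$ starts its own alternating path. This path ends at an arm or at a slot of $Y\setminus X$. If it ends at an arm, exchanging its edges between the two matchings gives matchings of $X\setminus\{k\}$ and $Y\cup\{k\}$ with the same total weight. So all but at most $|Y\setminus X|$ slots $k\in X\setminus Y$ satisfy
$$V(X)-V(X\setminus\{k\})\le V(Y\cup\{k\})-V(Y).$$

For (i), take $X=S\setminus R'$ and $Y=S\setminus(R\cup\{k\})$. Then $Y\setminus X$ is empty.

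For (ii), take $X=S\setminus R$ and $Y=S\setminus K$. Then $Y\setminus X\subseteq R$. The right-hand side above is at most $y_k$, because
$$V(Y\cup\{k\})+\sum_{l\in K\setminus\{k\}}y_l\ \le\ \mu^*\ \le\ V(Y)+\sum_{l\in K}y_l.$$
This proves the lemma. ∎

Fix a test size $b$ and a set $B\subseteq K$ that violates adequacy, and consider one trial of size $b$. Call $k\in B$ *visible* if $c(k\mid R\setminus\{k\})\le y_k$, where $R$ is the group of $k$.

Let $\tilde R$ contain each slot independently with probability $1/G$. The set $R\setminus\{k\}$ is distributed as $\tilde R$ conditioned on $k\notin\tilde R$. By Lemma 2(ii), the expected number of invisible slots of $B$ is at most
$$\frac{\mathbb E|\tilde R|}{1-1/G}=\frac m{G-1}\le\frac b{16}.$$

Call the trial *favorable* if its random choices satisfy the following four conditions.

1. At least $b/2$ slots of $B$ are visible. By Markov's inequality, this fails with probability at most $1/8$.
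2. More than $2g$ visible slots $k$ have $j_k\in J$. Given groups satisfying condition 1, their number is binomial with mean at least $8g$. By the Chernoff bound, this condition then fails with probability at most $e^{-9/4}<1/8$.
3. At most $g$ pairs $(k,l)$ of distinct slots of $B$, with $l$ $x$-covering $k$, have both $j_k,j_l\in J$. Their expected number is at most $p^2b^2/(2^{12}g)=g/16$, so this fails with probability at most $1/16$.
4. $|J|\le8pN$. This fails with probability at most $1/8$.

A trial is thus favorable with probability greater than $1/2$. The probability that none of the $\lceil2L\rceil$ trials is favorable is at most $e^{-L}$. It remains to show that a favorable trial, completed with clean runs, rejects.

*Claim.* Let $k$ be visible, let $R$ be its group, and let $i\in J$. In the run for $R$, either the pair $(k,i)$ is observed $\tau$ times, or its upper bound $\hat\mu+r$ falls below $y_k-x/2$ at some time.

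Suppose that neither happens. Call a step *accurate* if the radii of the played pairs with arms in $H$ sum to at most $x/8$. By (8), the number $z$ of inaccurate steps satisfies $zx/8\le2\sqrt{Lm^3z}$. Hence $z\le256Lm^3/x^2\le4m^3\tau$.

Slot $k$ holds an arm of $J$ in at most $8pN\tau$ steps, and arm $i$ is played in at most $m\tau$ steps. By (7), these three counts sum to less than $D$. So there is an accurate step at which slot $k$ holds an arm of $H$ and arm $i$ is not played.

Let $R'\subseteq R\setminus\{k\}$ be the set of slots holding arms of $J$ at that step. The other slots have total index at most $V(S\setminus R')+x/4$. Keep the arms in $R'$, put $i$ into slot $k$, and fill the remaining slots from $H$ so as to maximize their true mean reward. This list is allowed. Its total index outside $R'$ is at least
$$V\big(S\setminus(R'\cup\{k\})\big)+(y_k-x/2)+x\ \ge\ V(S\setminus R')+x/2,$$
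by Lemma 2(i) and the visibility of $k$. This contradicts the choice of the played list and proves the claim.

Now take the slots from condition 2, and delete one slot of each pair counted in condition 3. At least $g+1$ visible slots remain. Their optimal arms lie in $J$, and none of them $x$-covers another. Let $k\ne l$ be two of these slots.

The upper bound of $(k,j_k)$ is always at least $y_k$. By the claim, this pair is observed $\tau$ times. Its radius is then at most $x/8$, so its lower bound is at least $y_k-x/4$. On the other hand, $\mu(k,j_l)<y_k-x$. In either alternative of the claim, the upper bound of $(k,j_l)$ falls below $y_k-x/2$.

Thus $j_k$ beats $j_l$, and by symmetry $j_l$ beats $j_k$. The graph has a clique of size $g+1$, and the trial rejects. ∎

**Proof of Step D′.** The set $H$ and the guess $g$ are fixed before the tolls are drawn. Apply Step C with $\kappa=2^{12}g$ to the subsets of $K$ whose size is a power of two, using the pairs provided by adequacy.

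All unserved slots lie in $K$, and their optimal arms have price zero. By (4), when $b$ is a power of two, the $b$-th largest deficit among them is at most $(1+2^{13}L)\,g\varepsilon/b$. For other $b$, twice this bound holds, by rounding $b$ down to a power of two. So the unserved slots contribute $O(L^2g\varepsilon n)=O(L^2\sqrt{gmNn})$.

By Steps A and B, the rest of the regret is at most
$$4mL^2\Big(\frac N\varepsilon+\frac{2m}\eta\Big)+Lm\eta n=O\big(L^2\sqrt{gmNn}+L^2m^{3/2}\sqrt n\big).$$
The second term is absorbed by the first, since $gN\ge m^4$. ∎

## 6 Conclusion

We determined, up to a squared logarithm, the minimax regret of non-equivalent multiple plays when the slots are linked only by an unknown partial order on the arms. With at least $m^2$ arms, the price of non-equivalence is the square root of the width. No model of the position effects is needed to attain it. With at least $m^4$ arms, the width itself need not be known.

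Theorem 3 does not settle adaptation when $wN<m^4$, and we do not know whether its term $m^{5/2}\sqrt T$ can be replaced by $\Gamma$. The exact logarithmic factors also remain open.

## References

[1] V. Anantharam, P. Varaiya, and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays. Part I: I.I.D. rewards. *IEEE Transactions on Automatic Control*, 1987.

[2] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[4] C. Chen, C. Zhao, and S. Li. Simultaneously learning stochastic and adversarial bandits under the position-based model. *AAAI*, 2022.

[5] W. Chen, Y. Wang, and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. *ICML*, 2013.

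[6] X. Chen, S. Dai, J. Lyu, and Y. Zhou. Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238, 2026.

[7] R. de Heide, J. Cheshire, P. Ménard, and A. Carpentier. Bandits with many optimal arms. *NeurIPS*, 2021.

[8] M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid. On linear programs with random costs. *Mathematical Programming*, 1986.

[9] N. Flammarion, C. Mao, and P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 2019.

[10] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1981.

[11] K. Ji, Q. Di, Q. Zhao, H. Zhao, and Q. Gu. Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659, 2026.

[12] S. Kale, L. Reyzin, and R. E. Schapire. Non-stochastic bandit slate problems. *NIPS*, 2010.

[13] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.

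[14] J. Komiyama, J. Honda, and A. Takeda. Position-based multiple-play bandit problem with unknown position bias. *NIPS*, 2017.

[15] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.

[16] P. Lagrée, C. Vernade, and O. Cappé. Multiple-play bandits in the position-based model. *NIPS*, 2016.

[17] T. Lattimore, B. Kveton, S. Li, and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.

[18] F. Sentenac, J. Yi, C. Calauzènes, V. Perchet, and M. Vojnović. Pure exploration and regret minimization in matching bandits. *ICML*, 2021.

[19] L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly*, 1962.

[20] Z. Tang, W. Chen, and K. Xu. Match made with matrix completion: Efficient learning under matching interference. arXiv:2601.06982, 2026.

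[21] A. Vorobev and G. Gusev. Lower bounds for multi-armed bandit with non-equivalent multiple plays. arXiv:1507.04910, 2015.

[22] Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.
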